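# A Short Proof of Pure Differential Privacy for Resource Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An allocator with $k$ identical resources can hide a client by adding or deleting a random number $d$ of requests and then serving a uniformly random selection. Chen et al. (ACSAC 2023) analyze four distributions for $d$ and conclude that they give pure differential privacy (DP) in the attacker's view. Their proof separates addition from deletion, reduces to an attacker who sends $k$ requests, and computes each mechanism separately.

We replace this with one counting identity and one elementary estimate. For a single round, and any request-independent integer noise with $\mathbb E|d|^k<\infty$, the allocator satisfies pure DP if and only if $\Pr[d\ge k]>0$. The guarantee holds in both directions and for any number of attacker requests. The identity also gives all four privacy formulas of Chen et al. exactly. These formulas measure one direction of leakage at $k$ requests, and we show that they can be smaller than the full DP parameter.

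**Keywords:** Differential Privacy; Resource Allocation; Dummy Requests

## 1 INTRODUCTION

When resources are scarce, a refused request reveals that somebody else was served. This side channel can expose activity in metadata-private messengers [2]. Angel et al. [1] defend against it with dummy requests and obtain $(\epsilon,\delta)$-DP. Chen et al. [5] observe that the attacker never sees the noisy request count, and that this makes pure $\epsilon$-DP possible.

**Existing Analysis.** The main result of [5] consists of its Theorems 5–8. They give privacy guarantees for constant (CST), uniform (UNI), one-sided geometric (GEO) and double geometric (DGEO) noise. The argument derives four conditional distributions, uses a case analysis to fix the number of attacker requests at $m=k$, and then carries out a separate calculation for each mechanism. We know of no other proof.

**Our Approach.** We count deleted requests as members of the pool who lost the draw. The served set is then a uniform subset of the pool whatever the sign of the noise, so one formula describes the attacker's view.

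Suppose the noise has a finite $k$-th moment and can reach $k$. The formula then shows that *every* view with at most $k$ served requests has probability of order $m^{-k}$, with or without the victim. Pure DP follows by division. We never need to find the attacker's best $m$ or use the shape of the noise distribution.

**Contributions.**

- We prove in a few lines that, in a single round with $\mathbb E|d|^k<\infty$, pure DP holds exactly when $\Pr[d\ge k]>0$. This covers the four mechanisms at once.
- We obtain the formulas of Theorems 5–8 of [5], up to two misprints, by substitution. There is no loss in the constants.
- We show that the reduction to $m=k$ (Theorem 4 of [5]) fails in general. For non-negative log-concave noise that can reach $k$, we prove it for the one-sided leakage over $m\ge k$. The main proof uses neither fact.

## 2 BACKGROUND

### 2.1 Problem Definition

**Allocation Procedure.** We use the single-round model of [5]. There are $k\ge1$ identical resources, and each request asks for one. The allocator draws an integer $d$ independently of the requests, with $w_i=\Pr[d=i]$.

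1. If $d\ge0$, it adds $d$ dummy requests. If $d<0$, it deletes $|d|$ uniformly chosen requests, or all of them if there are fewer.
2. It serves $k$ of the remaining requests, chosen uniformly, or all of them if there are fewer.

**Adversary Model.** The attacker submits $m\ge1$ requests, and the victim submits $b\in\{0,1\}$. The attacker's view is the set of its own requests that were served. An attacker who controls only some of these $m$ clients sees a function of this view, so our guarantees cover it too.

We write $a_+=\max(a,0)$, and set $\binom aj=0$ unless $0\le j\le a$.

### 2.2 Differential Privacy

For $0\le y\le\min(m,k)$, let $V_b(y)$ be the probability that the view equals a given set of $y$ attacker requests. By symmetry, the choice of set does not matter. Put

$$R_m(y)=V_0(y)/V_1(y).$$

The attacker receives $y$ resources with probability $\binom myV_b(y)$. Hence $R_m(y)$ is the ratio in Equation (4) of [5].

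**Definition 1 (DP [6] in the attacker's view).** The allocator is $\epsilon$-DP if, for all $m$ and $y$,
$$e^{-\epsilon}V_1(y)\le V_0(y)\le e^{\epsilon}V_1(y).$$

### 2.3 The Guarantees of Chen et al.

The four mechanisms are listed below. The last column gives the hypothesis of the corresponding theorem in [5].

| Mechanism | Noise distribution | Theorem in [5] | Condition |
|---|---|---|---|
| CST | $d=c\ge0$ | 5 | $c\ge k$ (also necessary) |
| UNI | uniform on $\{x_\ell,\dots,x_r\}$ | 6 | $x_r\ge k$ |
| GEO | $w_i=p(1-p)^{i-x_\ell}$ for $i\ge x_\ell$, with $0<p<1$ | 7 | none |
| DGEO | $w_i\propto e^{-\lvert i-\mu\rvert/s}$, with $s>0$ | 8 | none |

Under these conditions, [5] asserts pure DP. In each case it computes the one-sided ratio $R_k(y)$ explicitly and reports its maximum over $y$ as the bound on $e^\epsilon$.

We prove both the DP assertion and the formulas. Identifying that maximum with the parameter of Definition 1 is incorrect in general (Section 5.1), so Theorem 2 states the correct parameter.

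## 3 MODELING RESOURCE ALLOCATION

### 3.1 One Formula for the Attacker's View

**Lemma 1.** *Let $x=\min(k,\,m+b+d)_+$. Then*

$$V_b(y)=\mathbb E\left[\binom{b+d_+}{x-y}\Big/\binom{m+b+d_+}{x}\right].\tag{1}$$

*Proof.* Fix $d$, and consider the pool of all $m+b+d_+$ requests, including any that get deleted. Exactly $x$ are served. The allocator treats all members of the pool alike, so the served set is a uniform $x$-subset. Its attacker part is a given $y$-set exactly when it consists of that set and $x-y$ of the $b+d_+$ other requests. Now average over $d$. ∎

### 3.2 Privacy Analysis

**Theorem 2 (Main theorem).** *Suppose $M=\mathbb E(1+|d|)^k$ is finite.*

**(a)** *If $w_c>0$ for some $c\ge k$, then for all $m\ge1$, $b\in\{0,1\}$ and $0\le y\le\min(m,k)$,*

$$\frac{w_c}{(c+2)^k}\ \le\ m^k\,V_b(y)\ \le\ k^kM.\tag{2}$$

*Consequently the allocator satisfies pure DP, and its smallest valid parameter is*

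$$\epsilon^*=\sup_m\max_y|\ln R_m(y)|\ \le\ \ln\frac{k^k(c+2)^kM}{w_c}.$$

**(b)** *If $\Pr[d\ge k]=0$, the allocator is not $\epsilon$-DP for any finite $\epsilon$.*

**(c)** *Let $m=k$, and put*
$$g(i)=\binom ky\binom i{k-y}\Big/\binom{k+i}k.$$
*Then, for $0\le y\le k$,*

$$\binom kyV_0(y)=\sum_{i\ge0}w_i\,g(i)+w_{y-k}\mathbb 1_{y<k}+\Pr[d<-k]\,\mathbb 1_{y=0},\tag{3}$$

$$\binom kyV_1(y)=\sum_{i\ge0}w_i\,g(i+1)+\frac{k+1-y}{k+1}w_{y-k-1}+\frac{y+1}{k+1}w_{y-k}\mathbb 1_{y<k}+\Pr[d<-k-1]\,\mathbb 1_{y=0}.\tag{4}$$

*Proof.* We use $\binom aj\le a^j$, and $\binom ak\ge(a/k)^k$ for $a\ge k$.

**(a)** For the lower bound, keep only the term $d=c$ in (1). There $x=k$, the numerator is at least $1$, and the denominator is at most $(m+c+1)^k\le m^k(c+2)^k$.

For the upper bound, it suffices to show that the fraction in (1) is always at most $\big(k(1+|d|)/m\big)^k$.

- If $x=k$, its numerator is at most $(1+|d|)^k$ and its denominator is at least $(m/k)^k$.
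- If $x<k$, then $m<k+|d|\le k(1+|d|)$. The claimed bound exceeds $1$, and the fraction is a probability.

This proves (2). Dividing its two ends bounds both $V_0/V_1$ and $V_1/V_0$.

**(b)** Choose $i$ with $w_i>0$ for which $c=i_+$ is largest. Then $c<k$, and we take $y=k-c-1$.

With the victim present and $m$ large, the term $d=i$ has $x=k$ and numerator $\binom{c+1}{c+1}=1$. As in (a), this gives $m^kV_1(y)\ge w_i/(c+2)^k$.

Without the victim, the numerator is $\binom{d_+}{c+1}=0$ whenever $x=k$. Therefore
$$m^kV_0(y)\le m^k\Pr[k+|d|>m]\le\mathbb E\big[(k+|d|)^k\mathbb 1_{k+|d|>m}\big],$$
which tends to $0$ because $M<\infty$. Hence $R_m(y)\to0$.

**(c)** Multiply (1) by $\binom ky$. A value $d=i\ge0$ has $x=k$ and contributes $w_i\,g(i+b)$. A value $d=i<0$ has $x=(k+b+i)_+$ and numerator $\binom b{x-y}$, which is nonzero in two cases.

- $x=y$. This means $i=y-k-b$, or else $y=0$ and $i<-k-b$. The coefficient of $w_i$ is $\binom ky/\binom{k+b}y$, which equals $1$ for $b=0$ and $\frac{k+1-y}{k+1}$ for $b=1$.
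- $b=1$ and $x=y+1$. This means $i=y-k$. The coefficient is $\binom ky/\binom{k+1}{y+1}=\frac{y+1}{k+1}$.

The value $i=y-k$ is negative only when $y<k$, which accounts for the indicator $\mathbb 1_{y<k}$. ∎

## 4 NOISY MECHANISMS

All four distributions have finite moments of every order. So Theorem 2(a,b) shows that **CST satisfies pure DP exactly when $c\ge k$, UNI does exactly when $x_r\ge k$, and GEO and DGEO always do.** It remains to read off the formulas of [5].

### 4.1 Constant Noise (CST)

For $c\ge k$, the expectation in (1) has a single term, and

$$R_m(y)=\frac{m+c+1}{m+c+1-k}\cdot\frac{c+1-k+y}{c+1}.\tag{5}$$

At $m=k$, the maximum is $R_k(k)=(k+c+1)/(c+1)$. This is the bound in Theorem 5 of [5].

### 4.2 Uniform and Geometric Noise (UNI, GEO, DGEO)

The ratio $R_k(y)$ is (3) divided by (4). Here $g(i)=0$ for $i<k-y$, and otherwise

$$g(i)=\frac{(k!)^2(i!)^2}{y!\,((k-y)!)^2\,(i-k+y)!\,(k+i)!}.$$

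Substitute the entries below, with $t=k$ in (3) and $t=k+1$ in (4). A normalizing constant common to a row cancels and has been omitted.

| Mechanism | $w_i$ | $\Pr[d<-t]$ |
|---|---|---|
| UNI, $x_r\ge k$ | $\mathbb 1_{x_\ell\le i\le x_r}$ | $(-t-x_\ell)_+$ |
| GEO | $p(1-p)^{i-x_\ell}\mathbb 1_{i\ge x_\ell}$ | $1-(1-p)^{(-t-x_\ell)_+}$ |
| DGEO | $e^{-\lvert i-\mu\rvert/s}$ | $\sum_{i<-t}e^{-\lvert i-\mu\rvert/s}$ |

The results are, term by term, the fractions in Theorems 6, 7 and 8 of [5]. The terms outside the sums in (3) and (4) are the functions called $f$ and $f_1$ there.

We have corrected two misprints. The statement of Theorem 7 drops a factor $p$ from $f$ that appears in its proof, and Theorem 8 has $u!$ for $y!$. Our identities also cover $y=0$, which Theorems 6 and 8 leave out of the maximum.

## 5 EVALUATION

We now compare the reported quantity $\max_yR_k(y)$ with the full privacy loss. Sections 3 and 4 do not depend on this comparison.

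### 5.1 When $k$ Requests Are Not the Worst Case

**The Reverse Direction.** In (5), the first factor lies between $1$ and $\frac{c+1}{c+1-k}$, and it tends to $1$ as $m\to\infty$. The second lies between $\frac{c+1-k}{c+1}$ and $1$, with its lower value attained at $y=0$. So for CST with $c\ge k$,

$$\epsilon^*=\ln\frac{c+1}{c+1-k}.$$

For $c=k=10$, this is $\ln 11\approx2.40$. The one-sided formula gives $\ln(21/11)\approx0.65$.

**Negative Noise.** Even the one-sided ratio can peak at $m>k$. Take $k=2$ and $d$ uniform on $\{-3,\dots,2\}$. Equations (3) and (4) give

$$R_2(0)=\tfrac{65}{54},\qquad R_2(1)=\tfrac57,\qquad R_2(2)=\tfrac{45}{28}.$$

At $m=3$, Equation (1) gives $6V_0(0)=1+\frac1{10}$ and $6V_1(0)=\frac14+\frac1{10}+\frac15$. Thus $R_3(0)=2>\frac{45}{28}$, contrary to Theorem 4 of [5]. The proof there compares ratios at a fixed value of $d$, whereas the attacker observes a mixture over $d$.

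Section 4.2 of [5] also offers $[-k-1,0]\subseteq[x_\ell,x_r]$ as an alternative condition for UNI. It makes every outcome possible in both cases at $m=k$, so the loss there is finite. If $x_r<k$, however, Theorem 2(b) shows that no finite $\epsilon$ covers all $m$.

### 5.2 When They Are

Call the noise *log-concave* if $w_iw_{j-1}\ge w_{i-1}w_j$ for all $i<j$. CST, UNI and GEO have this property, since for them either the right side is zero or the two sides are equal.

**Proposition 3.** *Suppose $d\ge0$ is log-concave and $\Pr[d\ge k]>0$. Then $R_m(y)\le R_k(k)$ for all $m\ge k$ and $0\le y\le k$.*

*Proof.* Put
$$h_i=\binom i{k-y}\Big/\binom{m+i}k,\qquad u_i=1\Big/\binom{k+i}k.$$
By (1), with sums over $i\ge0$,

$$R_m(y)=\frac{\sum w_ih_i}{\sum w_{i-1}h_i},\qquad R_k(k)=\frac{\sum w_iu_i}{\sum w_{i-1}u_i}.$$

Both denominators are positive, and all sums converge since $h_i,u_i\le1$. The quotient
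$$\frac{h_i}{u_i}=\binom i{k-y}\prod_{t=0}^{k-1}\frac{k+i-t}{m+i-t}$$
is nondecreasing in $i$. Over the common denominator, $R_k(k)-R_m(y)$ therefore has numerator

$$\sum_{0\le i<j}(u_ih_j-u_jh_i)(w_iw_{j-1}-w_{i-1}w_j)\ge0.\qquad∎$$

For GEO with $x_\ell\ge0$, we also have $w_{i-1}\le w_i/(1-p)$, and hence $V_1\le V_0/(1-p)$ for $m\ge k$. Both directions are then bounded by $\max\{R_k(k),\,1/(1-p)\}$.

For the setting $k=10$, $x_\ell=3$, $p=0.7$ recommended in [5], these two numbers are about $3.445$ and $3.333$. So the reported $\epsilon\approx1.24$ is valid in both directions for every $m\ge k$.

## 6 DISCUSSION

**Limitations.** The closed-form bound in Theorem 2(a) is crude, and its purpose is to show that $\epsilon^*$ is finite. Parameters should be chosen from the exact ratio given by (1). We do not locate the worst $m$ for general noise, in particular for DGEO. Our results concern one round and one resource per request, and we do not revisit the utility experiments of [5].

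## 7 RELATED WORK

**Private Allocation.** Angel et al. [1] introduced private resource allocators, and their analysis already treats the victim as one more dummy. The model, the four mechanisms and the formulas recovered here are due to Chen et al. [5]. Lemma 1 unifies their Equations (5)–(8), and Theorem 2(c) does their mixture calculation once for a general distribution. Estimate (2), which removes the need to reduce to $m=k$, does not appear there. Protecting a client from the joint view of all other clients is the idea of joint DP, due to Kearns et al. [9].

**Dummy Padding.** Case et al. [4] and Feldman et al. [7] study non-negative padding when the padded count is visible, a setting that calls for approximate DP. Here the count is hidden.

**Proof Techniques.** Comparing output distributions with a common input-independent measure is a standard device, used for example in the privacy blanket of Balle et al. [3]. The double sum in Proposition 3 is the classical argument for Chebyshev's sum inequality and for monotone likelihood ratios [8].

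## 8 CONCLUSION

The served set is always a uniform subset of the request pool. If the noise has a finite $k$-th moment and can reach $k$, every view has probability of order $m^{-k}$ regardless of the victim. This proves single-round pure DP for the four mechanisms of Chen et al. under their stated conditions, and the same identity yields their formulas.
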